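# Complete Clebsch-Gordan Tensor Products for Simple Lie Groups with Flag Manifold Signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Equivariant networks combine features through Clebsch-Gordan couplings. For $SO(3)$, Xie et al. (2026) showed that the pointwise cross product of vector signals on the sphere reproduces every coupling except the product of two scalars. Their proof relies on tables of Wigner 9j symbols and on the absence of multiplicities. Neither is available in higher rank, where three irreps can have arbitrarily many independent couplings.

We prove the analog for every compact connected simple Lie group, with the flag manifold in place of the sphere and the Lie bracket in place of the cross product. More generally, *any* non-scalar coupling, applied pointwise, spans all non-scalar couplings with the same central characters. The Gaunt product is therefore the only one that fails.

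We also make completeness quantitative. In rank $r$ and degree $L$, one fixed pointwise operation realizes every unit coupling with weights of norm $O(L^{3r/2})$, and no fixed operation can do better than $\Omega(L^r)$. The same operation recovers the full tensor product of two irreps from $O(L^{2r})$ signal products, although multiplicities can be as large as $L^{\Theta(r^2)}$.

## 1 Introduction

The features of an equivariant network are organized into irreducible representations (irreps) of a symmetry group. Irreps of different types interact through the Clebsch-Gordan tensor product (CGTP). Most work concerns rotations in three dimensions, but there are also networks for lattice gauge theory (Favoni et al., 2022), for data in semisimple Lie algebras (Lin et al., 2024), and for general reductive groups (Batatia et al., 2023).

One way to avoid tables of Clebsch-Gordan coefficients is to turn features into signals and multiply them pointwise. The Gaunt tensor product (Luo et al., 2024) does this with scalar signals on the sphere. It loses some couplings, including the cross product (Xie et al., 2025).

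Xie et al. (2026) recovered these couplings with vector signals. Heyraud et al. (2026) reduced their construction to a single signal product, and Bochkarev et al. (2026) found a similar method independently. Liang et al. (2026) used spin-weighted harmonics instead. All of these results are for three dimensions. Xie et al. propose the quotient by a maximal torus as the domain for other groups, but do not determine which signals would be complete there.

In representation theory, it is classical that a highest weight vector times a lowest weight vector generates a tensor product of irreps (Parthasarathy et al., 1967). This gives complete signal products whose signal type grows with the inputs. Cup products of line bundles on flag varieties reach only special components of multiplicity one (Dimitrov and Roth, 2017). We know of no earlier result showing that signals of a *fixed* type on the flag manifold suffice for a simple group of higher rank.

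This paper contributes:

- A classification of the complete pointwise products with irreducible fibers, for every simple group. Every non-scalar product is complete. To our knowledge this is new even for $SO(3)$.
- Selection rules that hold for all couplings, with a proof that uses no explicit coefficients.
- Upper and lower bounds on the weights needed to realize a coupling.
- A bound on the number of signal products needed for the full CGTP, with exponent linear in the rank.

Section 2 sets up couplings with multiplicities. Section 3 defines the operation and reduces completeness to a question about supports. Section 4 answers that question, and Section 5 gives the quantitative results. The longer proofs are in Appendix B.

## 2 Analyzing tensor products with multiplicities

Throughout, $G$ is a compact connected semisimple Lie group with maximal torus $T$, Weyl group $W$, rank $r$, and $N$ positive roots. We call $G$ *simple* if its Lie algebra $\mathfrak g$ is simple. This covers $SU(n)$, $Sp(n)$, the exceptional groups, and $SO(d)$ and $\mathrm{Spin}(d)$ for $d=3$ or $d\ge5$. Representations are finite-dimensional, complex and unitary. Real ones are handled by complexifying.

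The *degree* of an irrep is the largest norm of one of its weights. Its *class* is the coset of the root lattice containing its weights, or equivalently its central character. For $SU(2)$, the two classes are the integer and the half-integer spins.

**Definition 2.1 (Coupling).** A coupling is an equivariant bilinear map $V_1\times V_2\to V_3$ between irreps. Its class is the triple of classes of the $V_i$. It is *scalar* if all three $V_i$ are trivial.

Put $(X_1,X_2,X_3)=(V_1^*,V_2^*,V_3)$. The couplings then form the space $\mathrm{Inv}$ of invariant tensors in $X_1\otimes X_2\otimes X_3$. Write $X[\alpha]$ for the weight space of $X$ of weight $\alpha$.

**Definition 2.2 (Support).** For a triple of weights $Z=(\alpha_1,\alpha_2,\alpha_3)$, let $f_Z$ be the component of a tensor $f$ in
$$X_Z=X_1[\alpha_1]\otimes X_2[\alpha_2]\otimes X_3[\alpha_3].$$
The support of $f$ is $\operatorname{supp}f=\{Z:f_Z\ne0\}$.

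If $f$ is invariant, every triple in its support sums to zero, and $\|f_{wZ}\|=\|f_Z\|$ for $w\in W$.

For $SO(3)$ we have $\dim\mathrm{Inv}\le1$, so it is enough that an operation produce one nonzero coupling. This is the interactability criterion of Xie et al. (2025). In general, $\dim\mathrm{Inv}$ can be of order $L^{N-r}$ in degree $L$, and an operation must span the whole space.

## 3 Generalizing spherical signals

### 3.1 From the sphere to the flag manifold

Higher-dimensional spheres are too small. An irrep $V$ of $SO(d)$ occurs in the $U$-valued signals on $S^{d-1}$ only if $V$ and $U$ share an irrep of $SO(d-1)$. For $d\ge4$ and fixed $U$, the interlacing rule then bounds the second entry of the highest weight of $V$. But the tensor square of the degree-$\ell$ harmonics contains the irrep $(\ell,\ell,0,\dots)$.

We therefore use the flag manifold $G/T$, which is $S^2$ for $SO(3)$. A $U$-valued *signal* is a continuous map $\varphi:G/T\to U$, with the action $(g\varphi)(p)=g\,\varphi(g^{-1}p)$.

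### 3.2 Flag signal tensor product

**Definition 3.1.** A *fiber operation* is a nonzero equivariant bilinear map $\tau:U_1\times U_2\to U_3$ between representations, not necessarily irreducible. Its *flag signal tensor product* sends signals $\varphi_1,\varphi_2$ to the signal $p\mapsto\tau(\varphi_1(p),\varphi_2(p))$.

For $SO(3)$ and irreducible $U_i$, these are the irrep signal tensor products of Xie et al. (2026).

Frobenius reciprocity describes all continuous equivariant linear maps between features and signals.

- An *encoder* is given by $A_i\in\mathrm{Hom}_T(V_i,U_i)$, for $i=1,2$. It sends $x$ to the signal $gT\mapsto gA_ig^{-1}x$.
- A *decoder* is given by $A_3\in\mathrm{Hom}_T(U_3,V_3)$. It sends $\varphi$ to $\int_G gA_3g^{-1}\varphi(gT)\,dg$.

Encoding, multiplying and decoding gives a *call*:
$$B(x,y)=\int_G gA_3\,\tau(A_1g^{-1}x,\,A_2g^{-1}y)\,dg.\tag{1}$$

**Definition 3.2 (Completeness).** The operation $\tau$ is complete for $(V_1,V_2,V_3)$ if its calls span all couplings $V_1\times V_2\to V_3$.

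### 3.3 Generalized Gaunt formula

View $\tau$ as a tensor in $Y_1\otimes Y_2\otimes Y_3=U_1^*\otimes U_2^*\otimes U_3$. After transposing $A_1$ and $A_2$, a call is specified by three maps $a_i\in\mathcal A_i=\mathrm{Hom}_T(Y_i,X_i)$.

By linearity, every $\theta\in\mathcal A_1\otimes\mathcal A_2\otimes\mathcal A_3$ gives a sum of calls $B_\theta$. The coordinates of $\theta$ are the learnable weights of the layer, and we measure them in the Hilbert-Schmidt norm. The parameter space is $\bigoplus_Z\mathrm{Hom}(Y_Z,X_Z)$, so we write $\theta=(\theta_Z)$.

**Proposition 3.3.** For every $f\in\mathrm{Inv}$,
$$\langle B_\theta,f\rangle=\sum_Z\langle\theta_Z\tau_Z,f_Z\rangle.$$
Suppose $\mathrm{Inv}\neq0$, and define $\sigma\ge0$ by
$$\sigma^2=\min_{f\in\mathrm{Inv},\ \|f\|=1}\ \sum_Z\|\tau_Z\|^2\|f_Z\|^2.\tag{2}$$
Then $\tau$ is complete if and only if $\sigma>0$, that is, if and only if $\operatorname{supp}\tau$ meets the support of every nonzero coupling. In that case, $1/\sigma$ is the least number such that every unit coupling equals some $B_\theta$ with $\|\theta\|\le1/\sigma$.

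*Proof.* Averaging over $G$ is the orthogonal projection onto $\mathrm{Inv}$. By (1), $B_\theta$ is the projection of $\sum_Z\theta_Z\tau_Z$, which gives the formula. The adjoint of $\theta\mapsto B_\theta$ therefore sends $f$ to $(f_Z\tau_Z^*)_Z$. Its least singular value is $\sigma$, and the remaining claims follow. ∎

We call $1/\sigma$ the *weight cost*.

## 4 Any non-scalar product is enough

### 4.1 Selection rules and completeness

Selection rules usually identify coefficients that must vanish. The following rules identify coefficients that cannot.

A weight $\alpha$ is *minuscule* if $|\langle\alpha,\delta^\vee\rangle|\le1$ for every root $\delta$. We count $0$ as minuscule. For simple $G$, let
$$H=\{\text{permutations of }(\delta,-\delta,0):\ \delta\text{ a short root}\}.$$
If there is only one root length, all roots count as short.

**Theorem 4.1 (Selection rules).** Let $G$ be simple and let $f\ne0$ be a coupling.

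1. If the class of $f$ is nonzero, there are zero-sum triples of minuscule weights in the classes of $X_1,X_2,X_3$, and $\operatorname{supp}f$ contains all of them.
2. If the class is zero, then $(0,0,0)\in\operatorname{supp}f$ or $H\subseteq\operatorname{supp}f$.
3. If the class is zero and $f$ is not scalar, then $\operatorname{supp}f$ meets $H$.

*Proof sketch.* Suppose one weight of a supported triple pairs positively with a root $\delta$. Invariance lets us transfer $\delta$ from that weight to at least one of the other two without leaving the support. At a shortest triple, either all weights are minuscule or these transfers trace out a hexagon. Testing the hexagon against the other roots forces it to be centered at the origin and to come from a short root. See Appendix B.1.

**Theorem 4.2 (Completeness).** Let $G$ be simple and let the fiber operation $\tau$ be any non-scalar coupling. Then $\tau$ is complete for every triple of irreps in its class, except possibly the triple of trivial irreps. A scalar $\tau$ is not complete for $(\mathfrak g_{\mathbb C},\mathfrak g_{\mathbb C},\mathfrak g_{\mathbb C})$.

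*Proof.* Let $f\neq0$ be a non-scalar coupling in the class of $\tau$, and apply Theorem 4.1 to both $f$ and $\tau$. If the class is nonzero, their supports share a minuscule triple. If it is zero, either both supports contain $(0,0,0)$, or one contains $H$ and the other meets $H$. Proposition 3.3 gives completeness.

A scalar $\tau$ is supported at $(0,0,0)$. The Lie bracket vanishes there, because a Cartan subalgebra is abelian. ∎

The restriction on classes is necessary: $\mathrm{Hom}_T$ vanishes between irreps of different classes. Taking the direct sum of finitely many fiber operations covers all classes.

### 4.2 Examples

| Group | Fiber operation | Couplings spanned |
|---|---|---|
| Any simple $G$ | Lie bracket | All non-scalar couplings of class zero |
| $SO(d)$, $d\ge3$ odd | Scalar times vector | All couplings |
| $SU(2)$ | Scalar times spinor | All couplings of an integer with a half-integer spin |
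| $SU(3)$ | $\mathbb C^3\times\mathbb C^3\to\Lambda^2\mathbb C^3$ | All couplings of two inputs in the class of $\mathbb C^3$ |

For $SO(3)$ the Lie bracket is the cross product, so the first row recovers the completeness theorem of Xie et al. (2026). The third row supplies half-integer spins, which they observe are missing from scalar signals.

**Remark 4.3.** Simplicity is needed. For $SO(4)$, take the tensor product of the cross products of the two simple factors. Every triple in its support involves roots of both factors, while every triple in the support of the Lie bracket involves only one.

Bilinearity is also needed. For $SO(3)$, the equivariant trilinear maps $V_\ell^{\times3}\to V_\ell$ form a space of dimension $2\ell+1$. The calls of a fixed trilinear fiber operation span a space of bounded dimension, since $\dim\mathrm{Hom}_T(V_\ell,U)\le\dim U$.

## 5 Asymptotic costs

From here on $L\ge2$, and constants depend only on $G$ and the fiber operation.

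Let $\tau_\star:U\times U\to U\otimes U$ be the outer product, where $U$ is a fixed representation containing every weight of norm at most $R$. The radius $R$ depends only on $G$ and is supplied by Lemma B.3.

### 5.1 Size of the weights

Completeness alone allows some couplings to require exponentially large weights. This does not happen.

**Theorem 5.1.** Consider triples of irreps of degree at most $L$ with $\mathrm{Inv}\ne0$.

1. For semisimple $G$, the operation $\tau_\star$ is complete for all triples, with weight cost $O(L^{3r/2})$.
2. For every fiber operation, any two input classes and all large $L$, some triple with these input classes has weight cost $\Omega(L^r)$, possibly infinite.
3. For simple $G$, the weight cost is $L^{O(1)}$ in every case where Theorem 4.2 asserts completeness.

*Proof sketch.* For a unit coupling, the numbers $\|f_Z\|^2$ form a probability distribution. We show that a bounded set of triples has probability $\Omega(L^{-3r})$. Schur's lemma makes the third weight bounded at a cost of $L^{-r}$. An identity for $SU(2)$ then makes the $r$ coordinates of the first weight bounded, at a cost of $L^{-2}$ each. Part 3 continues with the descent used for Theorem 4.1, and part 2 is an averaging argument. See Appendices B.2 and B.3.

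### 5.2 CGTP simulation

We say that $K$ signal products *simulate the full CGTP* of $V_1,V_2$ if there are $K$ pairs of encoders with the following property. Every coupling $V_1\times V_2\to V_3$, for every irrep $V_3$, is a sum of $K$ calls, one for each pair. Thus the $K$ product signals are formed once, and only the decoders depend on the coupling.

**Theorem 5.2.** Let $V_1,V_2$ be irreps of degree at most $L$, and let $\mu$ be the largest multiplicity in $V_1\otimes V_2$.

1. If $\tau$ is complete for all triples $(V_1,V_2,V_3)$, then $\mu$ signal products simulate the full CGTP.
2. With $\tau_\star$, $O(L^{2r})$ signal products simulate the full CGTP.

In both cases, generic encoders work.

*Proof sketch.* For each coupling, the encoder pairs that miss it form a proper subvariety. A dimension count gives part 1. For part 2, a unit coupling has substantial norm in some block of bounded weight, yet its norm is spread evenly over each factor. That block must have large slice rank, which forces the subvariety to have large codimension. See Appendix B.4.

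In particular, one product suffices whenever $V_1\otimes V_2$ is multiplicity-free. This extends the single-product result of Heyraud et al. (2026) beyond $SO(3)$. A constant number suffices when one input has bounded degree. For $SU(n)$, multiplicities reach order $L^{(n-1)(n-2)/2}$, while part 2 uses $O(L^{2(n-1)})$ products.

## 6 Limitations

Theorem 5.2 counts signal products. We do not analyze the transforms on $G/T$ that implement encoders and decoders, so we claim no running time. When multiplicities are unbounded, we do not know whether a constant number of products suffices, as it does for $SO(3)$. Part 2 improves the worst case of part 1 only when $N>3r$.

The best exponent for the weight cost lies between $r$ and $3r/2$, and we have not determined it. For small fibers such as the Lie bracket, our exponent is larger. Finally, $G/T$ has dimension $2N$, so sampling it is expensive in high rank. We report no experiments.

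## 7 Conclusion

The completeness of vector signals on the sphere is one case of a property shared by all compact connected simple Lie groups: any two nonzero, non-scalar couplings of the same class have intersecting supports. Each one, applied pointwise on the flag manifold, therefore reproduces all the others, including every multiplicity and with polynomially bounded weights. As far as completeness is concerned, a network may use whichever non-scalar fiber operation is cheapest.

## Appendix A. Notation and standard facts

Norms of weights come from a fixed $W$-invariant inner product, and $|Z|^2=\sum_i|\alpha_i|^2$. We write $D(X)$ for the largest dimension of a weight space of $X$. Positive constants $c,C$ may change from line to line. General background is in Humphreys (1972).

**(F1)** Each root $\delta$ gives a copy of $\mathfrak{su}(2)$ with lowering operator $F_\delta$ and raising operator $F_{-\delta}=F_\delta^*$. If $v$ has weight $\alpha$, then
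$$\|F_\delta v\|^2=\|F_{-\delta}v\|^2+\langle\alpha,\delta^\vee\rangle\|v\|^2.$$
So $\|F_\delta v\|\ge\|v\|$ when $\langle\alpha,\delta^\vee\rangle\ge1$. In degree at most $L$, $\|F_\delta\|\le CL$.

**(F2)** Each coset of the root lattice contains exactly one dominant minuscule weight (Humphreys, §13, Exercise 13). In the root lattice itself, this weight is $0$.

**(F3)** If $G$ is simple, $W$ acts irreducibly on the span of the roots and transitively on the roots of each length (Humphreys, §10.4). In particular, the short roots span. For a long root $\delta$, there is therefore a short root $\epsilon$ with $\langle\delta,\epsilon^\vee\rangle\ge2$ and $\langle\epsilon,\delta^\vee\rangle=1$. Then $\delta=\epsilon-s_\delta\epsilon$ is a sum of two short roots.

**(F4)** For irreps $X_i$, we have $\dim\mathrm{Inv}\le D(X_i)$ for each $i$. Indeed, the tensor product of the other two is generated by a single weight vector (Parthasarathy et al., 1967), and an equivariant map to $X_i^*$ is determined by the image of that vector.

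**(F5)** The *slice rank* of a trilinear form $h$ is the least number of terms summing to $h$, each a linear form in one argument times a bilinear form in the other two. Its *geometric rank* is the codimension of $\{(x,y):h(x,y,\cdot)=0\}$ (Kopparty et al., 2020). Over $\mathbb C$, slice rank is at most three times geometric rank (Cohen and Moshkovitz, 2022, Theorem 1).

## Appendix B. Proofs

### B.1 Proof of Theorem 4.1

The descent below is a discrete relative of the use of root $SU(2)$ rotations to remove the Cartan component of a Lie algebra element (Malkoun and Nahlus, 2016, Appendix B).

Fix a root $\delta$ and a zero-sum triple $Z$, and let $\{a,b,c\}=\{1,2,3\}$. The *pattern* of $Z$ at $\delta$ is the zero-sum integer vector with entries $n_i=\langle\alpha_i,\delta^\vee\rangle$. Let $Z^{a\to b}$ be obtained by subtracting $\delta$ from $\alpha_a$ and adding it to $\alpha_b$. Then
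$$|Z^{a\to b}|^2-|Z|^2=|\delta|^2(2-n_a+n_b).\tag{3}$$

Let $f$ be a coupling of irreps of degree at most $L$. One weight component of the equation $F_\delta f=0$ reads
$$F_\delta^{(a)}f_Z+F_\delta^{(b)}f_{Z^{a\to b}}+F_\delta^{(c)}f_{Z^{a\to c}}=0,$$
where the superscript indicates the factor acted on. With $\Lambda=CL\ge1$, this gives
$$\|F_\delta^{(a)}f_Z\|\le\Lambda\max\big(\|f_{Z^{a\to b}}\|,\|f_{Z^{a\to c}}\|\big).\tag{4}$$
By (F1), the left side is at least $\|f_Z\|$ when $n_a\ge1$.

Call a $W$-invariant set $\Sigma$ of zero-sum weight triples *closed* if it has the following property for every root and slot. Whenever $Z\in\Sigma$, $n_a\ge1$, and neither $Z^{a\to b}$ nor $Z^{a\to c}$ is longer than $Z$, at least one of them lies in $\Sigma$. By (4), $\operatorname{supp}f$ is closed.

**Lemma B.1 (Descent).** If $G$ is simple, a nonempty closed set either contains a triple of minuscule weights or contains $H$.

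*Proof.* Let $P=\{e_a-e_b:a\ne b\}$ be the hexagon of permutations of $(1,-1,0)$. Let $Z$ be any shortest element of $\Sigma$.

*Step 1: every pattern of $Z$ lies in $\{0\}\cup P\cup2P$.* Replacing $\delta$ by $-\delta$ if necessary, assume $n_a=\max_i|n_i|$. Then $n_b,n_c\le0$. If $n_a\ge3$, or if $(n_a,n_b,n_c)=(2,-1,-1)$, both transfers strictly shorten $Z$ by (3). This contradicts closedness. The remaining patterns are those listed.

If no pattern lies in $2P$, all three weights are minuscule and we are done. Otherwise, let the pattern at $\delta$ be $2u$ with $u=e_a-e_b$. Write
$$Z=Z^\perp+u\otimes\delta,\qquad u\otimes\delta=(u_1\delta,u_2\delta,u_3\delta).$$
The entries of $Z^\perp$ are weights orthogonal to $\delta$.

*Step 2: $Z^\perp+v\otimes\delta\in\Sigma$ for every $v\in P$.* By (3), $Z^{a\to b}$ is shorter than $Z$, while $Z^{a\to c}$ has the same length. Hence
$$Z^{a\to c}=Z^\perp+(e_c-e_b)\otimes\delta\in\Sigma.$$
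Using $-\delta$ and slot $b$ likewise gives $Z^\perp+(e_a-e_c)\otimes\delta\in\Sigma$. These correspond to the two neighbors of $u$ in $P$. Repeating gives all six triples, and all six are shortest.

*Step 3: $Z^\perp=0$.* Take a root $\epsilon$ with $k=\langle\delta,\epsilon^\vee\rangle>0$, and let $y$ be the pattern of $Z^\perp$ at $\epsilon$. Steps 1 and 2 give
$$y+kP\subseteq\{0\}\cup P\cup2P.$$
Suppose $y\ne0$, and relabel so that $y_1\ge1$ and $y_2\le-1$. The entries of $y+k(e_1-e_2)$ lie in $[-2,2]$, which forces $k=1$ and $y=(1,-1,0)$. But then $y+(e_1-e_3)=(2,-1,-1)$ is not allowed. So $y=0$.

Thus the entries of $Z^\perp$ are orthogonal to the span $S$ of the roots not orthogonal to $\delta$. A reflection in one of those roots preserves $S$. A reflection in a root orthogonal to $\delta$ permutes those roots, so it also preserves $S$. By (F3), $S$ is the whole space, and $Z^\perp=0$.

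*Step 4: $\delta$ is short.* Otherwise (F3) gives a short root $\epsilon$ with $k=\langle\delta,\epsilon^\vee\rangle\ge2$. The pattern of $Z$ at $\epsilon$ is $ku$, so $k=2$ by Step 1. Steps 2 and 3 applied to $\epsilon$ give $Z=u\otimes\epsilon$. Hence $\delta=\epsilon$, a contradiction.

Since $W$ is transitive on short roots, Step 2 now gives $H\subseteq\Sigma$. ∎

*Proof of rule 1.* All entries of triples in $H$ lie in the root lattice. So Lemma B.1 shows that $\operatorname{supp}f$ contains a minuscule triple. It remains to show that the zero-sum minuscule triples $(\alpha,\beta,\gamma)$ in given classes form a single $W$-orbit.

No root pairs positively with both $\alpha$ and $\beta$, since then $\gamma=-\alpha-\beta$ would not be minuscule. Choose positive roots according to the sign of their pairing with $\alpha$, breaking ties first by $-\beta$ and then by a generic vector. Both $\alpha$ and $-\beta$ are dominant for this choice. Hence some element of $W$ makes both dominant for the standard choice, and (F2) then determines them. ∎

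*Proof of rule 2.* Apply Lemma B.1. By (F2), the only minuscule triple of class zero is $(0,0,0)$. ∎

*Proof of rule 3.* Write $f_0=f_{(0,0,0)}$. By rule 2, it suffices to prove that every non-scalar coupling satisfies
$$\|f_0\|\le CL^2\max_{Z\in H}\|f_Z\|.\tag{5}$$

Choose a nontrivial factor $X_a$. On $X_a[0]$, the Casimir operator is a fixed positive combination of the operators $F_\delta^*F_\delta$. It acts as a scalar that is bounded away from zero over all nontrivial irreps. Therefore $\|f_0\|\le C\max_\delta\|F_\delta^{(a)}f_0\|$.

For long $\delta$, (F3) shows that $F_\delta$ is a constant multiple of a commutator of two short root operators. By (F1),
$$\|f_0\|\le CL\max_{\delta\text{ short}}\|F_\delta^{(a)}f_0\|.$$
Applying (4) at $Z=(0,0,0)$ proves (5). ∎

### B.2 Mass on bounded weights

We first bound the tail of an $SU(2)$ coupling by four adjacent coefficients. The proof telescopes a quadratic expression, in the manner of a Turán determinant.

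**Lemma B.2.** Let $\psi$ be an invariant tensor in a product of three unitary $SU(2)$ representations whose spins are at most $J$. Let $w(m_1,m_2,m_3)$ be the squared norm of its component with these magnetic numbers. For $0\le n\in\frac12\mathbb Z$,
$$\sum_{k=n,n+1,\dots}w(k,-k,0)\le(J+1)^2S_n,$$
where
$$S_n=w(n,-n,0)+w(n+1,-n-1,0)+w(n+1,-n,-1)+w(n,-n-1,1).$$

*Proof.* Both sides add over orthogonal decompositions of the three representations. So assume they are irreducible, with spins $j_1,j_2,j_3$. After multiplying by a phase, $\psi$ is real in the standard basis. We may assume $j_1-n$, $j_2-n$ and $j_3$ are integers, since otherwise all terms vanish. Put
$$a_k=\psi(k,-k,0),\qquad u_k=\psi(k+1,-k,-1),\qquad v_k=\psi(k,-k-1,1),$$
$$p_k=\sqrt{(j_1(j_1+1)-k(k+1))_+},\qquad q_k=\sqrt{(j_2(j_2+1)-k(k+1))_+},$$
and $z=\sqrt{j_3(j_3+1)}$. Coefficients outside the allowed range are zero. Invariance under raising and lowering gives
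$$\begin{aligned}
\text{(i)}\quad&p_ka_k+q_ka_{k+1}+zu_k=0,&\qquad\text{(iii)}\quad&p_ku_k+q_{k-1}u_{k-1}+za_k=0,\\
\text{(ii)}\quad&q_ka_k+p_ka_{k+1}+zv_k=0,&\text{(iv)}\quad&q_kv_k+p_{k-1}v_{k-1}+za_k=0.
\end{aligned}$$

Using (iii) and (iv), and then (i) and (ii),
$$\begin{aligned}
p_{k-1}q_{k-1}u_{k-1}v_{k-1}&=(p_ku_k+za_k)(q_kv_k+za_k)\\
&=p_kq_k(u_kv_k-2a_ka_{k+1})+(z^2-p_k^2-q_k^2)a_k^2.
\end{aligned}$$
Multiplying (iii) by $za_k$ and using (i) at $k$ and $k-1$,
$$p_{k-1}q_{k-1}a_{k-1}a_k=(z^2-p_k^2-q_{k-1}^2)a_k^2-p_kq_ka_ka_{k+1}.$$

Set $Q_k=p_kq_k(u_kv_k-a_ka_{k+1})$. Subtracting the last two displays gives
$$Q_{k-1}-Q_k=(q_{k-1}^2-q_k^2)a_k^2=2k\,a_k^2.$$
The second equality holds because $a_k=0$ unless $|k|\le j_2$. Since $Q_k=0$ for large $k$,
$$\sum_{k>n}2k\,a_k^2=Q_n\le\tfrac12J(J+1)S_n.$$
Every $k$ in this sum is at least $1$, and $a_n^2\le S_n$. The lemma follows. ∎

**Lemma B.3.** For semisimple $G$ there are $R,c>0$ with the following property. For every unit coupling $f$ of irreps of degree at most $L$, and each $i\in\{1,2,3\}$,
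$$\sum_{|Z|\le R}\|f_Z\|^2\ \ge\ c\,L^{-2r}\,\frac{D(X_i)}{\dim X_i}.$$

The proof fixes one coordinate at a time, as in the construction of a symmetric matrix with prescribed diagonal by Chan and Li (1983).

*Proof.* By symmetry, take $i=3$. A unit invariant tensor $h$ in a product of three representations defines a random zero-sum triple $(\alpha,\beta,\gamma)$, with the $W$-invariant law $\Pr(Z)=\|h_Z\|^2$.

*Padding.* Fix a representation $M$ whose weights include all roots and all minuscule weights of $G$, including $0$. Let $\iota\in M^*\otimes M$ be the identity tensor, normalized to unit length. To *pad* $h$, replace it by $h\otimes\iota$, attaching $M^*$ to the second factor and $M$ to the third.

The random triple becomes $(\alpha,\beta-\eta,\gamma+\eta)$. Here $\eta$ is independent of the old triple and equals each weight of $M$ with probability at least $1/\dim M$. We will pad $r+1$ times, so all degrees remain $O(L)$.

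Let $\delta_1,\dots,\delta_r$ be the simple roots, with reflections $s_1,\dots,s_r$, and write $\alpha=\sum_jx_j(\alpha)\delta_j$. We prove the following claim by induction on $k=0,\dots,r$.

*Claim.* There is a constant $R_k$ such that, after padding $f$ a total of $k+1$ times, the event
$$E_k=\{\gamma=0\text{ and }|x_j(\alpha)|\le R_k\text{ for all }j\le k\}$$
has probability at least $cL^{-2k}D(X_3)/\dim X_3$.

*Base case.* Let $\gamma_0$ be shortest among the weights of $X_3$ of multiplicity $D(X_3)$. If $\langle\gamma_0,\delta^\vee\rangle\ge2$, then $F_\delta$ injects $X_3[\gamma_0]$ into the space of the shorter weight $\gamma_0-\delta$, which is impossible. So $\gamma_0$ is minuscule.

By Schur's lemma, the partial trace of $ff^*$ onto $X_3$ is $I/\dim X_3$. Hence $\Pr(\gamma=\gamma_0)=D(X_3)/\dim X_3$. Pad once and require $\eta=-\gamma_0$.

*Inductive step.* The group $W_k=\langle s_k,\dots,s_r\rangle$ preserves $x_1,\dots,x_{k-1}$ and the event $E_{k-1}$. Let $t(\alpha)$ be the average of $x_k$ over the orbit $W_k\alpha$.

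Averaging over $W_k$ is the orthogonal projection that kills $\delta_k,\dots,\delta_r$. So $t$ is a linear function of $x_1,\dots,x_{k-1}$. It is therefore bounded on $E_{k-1}$, constant on $W_k$-orbits, and constant on lines parallel to $\delta_k$.

Call $\alpha$ *good* if $x_k(\alpha)\ge t\ge x_k(s_k\alpha)$. Every orbit contains a good point. This is clear if $x_k=t$ throughout the orbit. Otherwise, join a point with $x_k>t$ to one with $x_k<t$ by a sequence of generators. Some step passes from $x_k>t$ to $x_k\le t$, and that step is $s_k$, because no other generator changes $x_k$. By invariance of the law,
$$\Pr(E_{k-1},\ \alpha\text{ good})\ge\Pr(E_{k-1})/|W|.\tag{6}$$

Put $\delta=\delta_k$. Fix a line $\mathcal L=\alpha^0+\mathbb R\delta$, with $\alpha^0\perp\delta$, that contains a weight of $X_1$ and satisfies the coordinate bounds in $E_{k-1}$. The weights of $X_1$ on $\mathcal L$ have the form $\alpha^0+m\delta$, with $m\in\frac12\mathbb Z$. Since $X_1$ is irreducible, these $m$ lie in one coset of $\mathbb Z$.

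Let $m_0=t-x_k(\alpha^0)$. Such a weight is good exactly when $m\ge|m_0|$. Let $n$ be the least element of the coset with $n\ge|m_0|$.

The components at the triples $(\alpha^0+m_1\delta,\,-\alpha^0+m_2\delta,\,m_3\delta)$ together form an invariant tensor for the $\mathfrak{su}(2)$ of $\delta$. Its magnetic numbers are the $m_i$, and its spins are $O(L)$. Lemma B.2 gives
$$\Pr(\alpha\in\mathcal L,\ \alpha\text{ good},\ \gamma=0)\le CL^2\Pr\big(\alpha\in\mathcal L,\ m\in\{n,n+1\},\ \gamma\in\{0,\pm\delta\}\big).$$

By invariance under $s_k$, the right side is unchanged if $\{n,n+1\}$ is replaced by $\{-n,-n-1\}$. For one of these two choices, $|x_k(\alpha)-t|=|m-m_0|\le2$. Sum over the lines and use (6). With probability at least $cL^{-2}\Pr(E_{k-1})$, the coordinates $x_1,\dots,x_k$ are bounded and $\gamma\in\{0,\pm\delta\}$. Pad again and require $\eta=-\gamma$. This proves the claim.

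On $E_r$, the weight $\alpha$ is bounded. The original $\gamma$ is minus a sum of $r+1$ weights of $M$, so it is bounded too. The original $\beta$ equals $-\alpha-\gamma$. Thus the original triple has norm at most a constant $R$. ∎

### B.3 Proof of Theorem 5.1

*Part 1.* An irrep $X$ of degree at most $L$ has $O(L^r)$ distinct weights, so $D(X)/\dim X\ge cL^{-r}$. Lemma B.3 gives, for every unit coupling,
$$\sum_{|Z|\le R}\|f_Z\|^2\ge cL^{-3r}.\tag{7}$$
The support of $\tau_\star$ contains all the finitely many zero-sum triples with $|Z|\le R$. By (2), $\sigma^2\ge cL^{-3r}$. ∎

*Part 2.* Fix a dominant weight in each input class, and add to each $k$ times the sum of the positive roots. Let $V_1,V_2$ have the resulting highest weights. We can take $k=\Theta(L)$ so that $V_1$, $V_2$ and all summands of $V_1\otimes V_2$ have degree at most $L$.

Weyl's dimension formula gives $\dim V_i\ge cL^N$. By the Poincaré-Birkhoff-Witt theorem, a weight multiplicity is at most the number of ways to write a given vector of norm $O(L)$ as a sum of positive roots. Such an expression is determined by the coefficients of the $N-r$ non-simple roots. So $D(V_i)\le CL^{N-r}$.

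Decompose $V_1\otimes V_2$ orthogonally into irreps. For each summand $V_3$, the projection onto it divided by $\sqrt{\dim V_3}$ is a unit coupling $f$. Choose a summand with probability proportional to its dimension. Since the projections sum to the identity, every zero-sum triple $Z$ satisfies
$$\mathbb E\|f_Z\|^2=\frac{\dim X_1[\alpha_1]\,\dim X_2[\alpha_2]}{\dim X_1\,\dim X_2}\le CL^{-2r}.$$
Hence some $f$ has $\sum_Z\|\tau_Z\|^2\|f_Z\|^2\le CL^{-2r}$. For its triple, $\sigma\le CL^{-r}$. ∎

*Part 3.* Let $f$ be a non-scalar unit coupling in the class of $\tau$. By (7), some $Z$ with $|Z|\le R$ has $\|f_Z\|\ge\varepsilon$, where $\varepsilon=cL^{-3r/2}$. Consider the sets
$$\Sigma_j=\{Z:\ |Z|\le R,\ \|f_Z\|\ge\varepsilon\Lambda^{-j}\},\qquad j=0,1,\dots$$
They are nonempty, $W$-invariant, and increasing inside a fixed finite set. So $\Sigma_j=\Sigma_{j+1}$ for some $j$ bounded in terms of $G$. By (4), this $\Sigma_j$ is closed. Apply Lemma B.1 to $\Sigma_j$ and Theorem 4.1 to $\tau$.

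- If the class is nonzero, $\Sigma_j$ contains a minuscule triple. It lies in $\operatorname{supp}\tau$ by rule 1.
- If the class is zero and $H\subseteq\Sigma_j$, then $\Sigma_j$ meets $\operatorname{supp}\tau$ by rule 3.
- Otherwise $(0,0,0)\in\Sigma_j$. By rule 2, either this triple lies in $\operatorname{supp}\tau$, or $H\subseteq\operatorname{supp}\tau$ and we apply (5) to $f$.

In every case some $Z\in\operatorname{supp}\tau$ has $\|f_Z\|\ge c\,\varepsilon\Lambda^{-j}L^{-2}$. By (2), $1/\sigma\le L^{O(1)}$. ∎

### B.4 Proof of Theorem 5.2

Only finitely many irreps $V_3$ occur in $V_1\otimes V_2$. It therefore suffices to show that generic encoders work for each one. Fix such a $V_3$.

*Dimension count.* For a nonzero linear functional $\ell$ on $\mathrm{Inv}$, define
$$\mathcal Z_\ell=\{(a_1,a_2)\in\mathcal A_1\times\mathcal A_2:\ \ell(B_{a_1\otimes a_2\otimes a_3})=0\text{ for all }a_3\}.$$
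For fixed encoder pairs, the sum of $K$ calls is linear in the decoders. It fails to reach all of $\mathrm{Inv}$ exactly when all $K$ pairs lie in a common $\mathcal Z_\ell$.

Let $n=\dim(\mathcal A_1\times\mathcal A_2)$, and suppose every $\mathcal Z_\ell$ has codimension at least $s$. The tuples consisting of a point $[\ell]\in\mathbb P(\mathrm{Inv}^*)$ and $K$ elements of $\mathcal Z_\ell$ form a variety of dimension at most
$$\dim\mathrm{Inv}-1+K(n-s).$$
If $Ks\ge\dim\mathrm{Inv}$, this is less than $Kn$. The failing encoders then lie in a proper subvariety.

*Part 1.* By completeness, every $\mathcal Z_\ell$ is a proper subvariety. So we may take $s=1$ and $K=\mu$.

*Part 2.* After rescaling, write $\ell=\langle\cdot,f\rangle$ for a unit coupling $f$. Let $X_i$ be the factor of least dimension. All three degrees are at most $2L$, so Lemma B.3 gives a triple $Z\in\operatorname{supp}\tau_\star$ with
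$$\|f_Z\|^2\ge cL^{-2r}D(X_i)/\dim X_i.\tag{8}$$

Let $\rho$ be the slice rank of the form $h(x_1,x_2,x_3)=\langle x_1\otimes x_2\otimes x_3,f_Z\rangle$, where $x_j\in X_j[\alpha_j]$. A slice decomposition gives subspaces $M_j\subseteq X_j[\alpha_j]$ with $\sum_j\dim M_j\le\rho$ and
$$(1-P_1)(1-P_2)(1-P_3)f_Z=0,$$
where $P_j$ projects the $j$th factor orthogonally onto $M_j$. The $P_j$ commute with each other and with the weight projections. By Schur's lemma, the partial trace of $ff^*$ onto $X_j$ is $I/\dim X_j$. Therefore
$$\|f_Z\|^2\le\sum_j\|P_jf_Z\|^2\le\sum_j\|P_jf\|^2=\sum_j\frac{\dim M_j}{\dim X_j}\le\frac{\rho}{\dim X_i}.$$
Combining this with (8) and (F4) gives
$$\rho\ge cL^{-2r}\dim\mathrm{Inv}.$$

It remains to compare $h$ with $\mathcal Z_\ell$. Choose functionals $y_j$ on $Y_j$, vanishing on all weight spaces other than $Y_j[\alpha_j]$, with $(y_1\otimes y_2\otimes y_3)\tau_\star=1$. For $x_j\in X_j[\alpha_j]$, the map $a_j=y_j(\cdot)\,x_j$ lies in $\mathcal A_j$, and
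$$\ell(B_{a_1\otimes a_2\otimes a_3})=h(x_1,x_2,x_3).$$

The pairs $(a_1,a_2)$ of this form make up a linear subspace $\mathcal S$. Every point of $\mathcal Z_\ell\cap\mathcal S$ satisfies $h(x_1,x_2,\cdot)=0$. By (F5), this intersection has codimension at least $\rho/3$ in $\mathcal S$.

Since $\mathcal Z_\ell$ is a closed cone, each of its irreducible components meets $\mathcal S$ at the origin. The affine dimension theorem then gives
$$\operatorname{codim}\mathcal Z_\ell\ \ge\ \operatorname{codim}_{\mathcal S}(\mathcal Z_\ell\cap\mathcal S)\ \ge\ cL^{-2r}\dim\mathrm{Inv}.$$
The dimension count therefore applies with $K=O(L^{2r})$. ∎
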